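\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\numberwithin{equation}{section}

\title{Minimax Rates for $L_\infty$-Recovery of One-hidden Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with small average error can be badly wrong on some inputs, and many uses of learned models need a guarantee at every input. For one-hidden layer ReLU networks, such $L_\infty$-recovery is known to require exponentially many samples if the neurons have biases or if the width is infinite. This paper settles the remaining case of bias-free networks of finite width. We show that a unit-norm network with $k$ neurons can be recovered to accuracy $\eps$ on the whole unit sphere of $\R^d$ from $O(\sigma^2k^2d^2\eps^{-3}\log(k/\eps))$ random samples with noise level $\sigma\ge1$. No assumption is made on the separation, signs or conditioning of the weights. Once $\eps$ is polynomially small, a minimax lower bound matches this up to a universal constant, logarithm included. We also determine how the sample complexity saturates as the width grows. At infinite width it is $\sigma^2d^2(1+\frac{1}{\eps d})^{\Theta(d)}$, which is quadratic in the dimension at every fixed accuracy.
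\end{abstract}

\section{Introduction}
Most generalization guarantees for neural networks concern the average error under the training distribution. A trained network, however, is often evaluated elsewhere. The inputs may come from a new target domain, from an adversary, or from a planner that maximizes the network's output. A small average error offers little protection in these cases, because the new inputs can concentrate where the network is wrong. The guarantee that covers all of them is a small error at \emph{every} input, known as $L_\infty$-recovery. For one-hidden layer ReLU networks on the sphere there are two known obstructions to it. A single neuron with a bias can hide in an exponentially small cap \cite{DYM,LKFS}. Without biases, a network of bounded norm and infinite width can form a similar spike \cite{DM}. Neither construction applies to bias-free networks of polynomial width, the case left open by Dong and Ma \cite{DM}:

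\emph{Can every bias-free one-hidden layer network of polynomial width be recovered at all inputs from polynomially many noisy samples? If so, how many samples are needed as a function of the width, the dimension and the accuracy? At what width does the problem become as hard as it is for infinite networks?}

In this paper we answer these questions. For width $k$, dimension $d$, noise level $\sigma$ and small accuracy $\eps$, the minimax sample complexity is of order $\sigma^2k^2d^2\eps^{-3}\log(k/\eps)$. Polynomial width therefore rules out an exponential lower bound, even though the weights need not be identifiable. The cost is quadratic in the width, while the number of parameters is linear in it. The growth stops at a width that is polynomially related to $(1+\frac1{\eps d})^d$, which is about $e^{1/\eps}$ in high dimension.

Our approach builds on the transfer learning bounds of Mousavi Kalan, Fabian, Avestimehr and Soltanolkotabi \cite{KFAS}. They use the closed form of the ReLU kernel to prove that
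\begin{align}\label{two}
\E_{x\sim\mathcal N(0,I)}\big(\varphi(w^Tx)-\varphi(\widetilde w^Tx)\big)^2\ge\tfrac14\|w-\widetilde w\|^2,\qquad \varphi(s)=\max(s,0).
\end{align}
For a single neuron, then, the average error controls the weights, and hence the error at every input. Their argument covers a whole layer when the output matrix has full column rank, so that each neuron can be observed separately. With a scalar output the neurons can cancel. We show that the same kernel then controls a sequence of low-rank matrices built from the weights, and that these matrices still control every value of the network. Our lower bounds, like those of \cite{KFAS}, move the target while keeping the source data uninformative about the move.

\textbf{Related work.} One route to $L_\infty$-recovery is to recover the weights. This is possible under rank, conditioning or separation assumptions \cite{ZSJBD,BJW,ZGJ}. For example, \cite{XBGB} recovers separated unit-norm neurons with unit output weights, up to sign, at the rate $n^{-1/8}$. Results that avoid such assumptions, such as \cite{DK}, bound the average error. For other function classes, \cite{DM} obtains polynomial sample complexity for Gaussian random fields, and \cite{KZZ} compares errors under different distributions for low-degree polynomials. On the negative side, \cite{BGV} shows that uniform recovery of deep networks with biases is intractable.

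The closest work on our problem is \cite{DM}, whose sampling model we use. It shows that polynomially many samples do not suffice at infinite width, and the general upper bounds it surveys for one-hidden layer networks are quasi-polynomial or exponential in $d$. The exponent in our finite-width norm inequality has a precedent in \cite{DD}, which shows that sums of ReLUs with random weights and biases embed multisets of bounded size with lower H\"older exponent $3/2$ in mean square. Here we need signed weights and the exact dependence on $k$ and $d$. The expansion of the Gaussian risk in moment tensors appears in \cite{GLM}, and the rank argument that we apply to these tensors was suggested by the variant of Schur's product theorem in \cite{Vyb}. The lower bounds use the second moment method \cite{IS} and moment matching against the absolute value \cite{LNS,CL}.

\section{Problem Setup}
We first describe the networks and the data, and then the minimax risk. Throughout, $d\ge3$, and $c,C$ denote positive universal constants whose values may change between occurrences. For vectors, $\|\cdot\|$ is the Euclidean norm. For functions, $\|\cdot\|_\infty$ is the supremum norm on the unit sphere $\Sp^{d-1}$, and $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on $\Sp^{d-1}$.

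\subsection{Network Models}
A \emph{network of width $k$ and norm at most $\Lambda$} is a function
\begin{align}\label{net}
f(x)=\sum_{i=1}^ka_i\varphi(w_i^Tx),\qquad \|w_i\|=1,\qquad \sum_{i=1}^k|a_i|\le\Lambda .
\end{align}
Both layers are unknown, and the $w_i$ may be arbitrarily close or linearly dependent.

\textbf{Finite width model.} The class $\F_k$ consists of all networks of width $k$ and norm at most $1$.

\textbf{Infinite width model.} The class $\F_\infty$ is the closure of $\bigcup_{k<\infty}\F_k$ in $\|\cdot\|_\infty$. It contains every integral of neurons $\varphi(w^Tx)$, $\|w\|=1$, against a signed measure of total variation at most $1$.

In both models we observe $n$ i.i.d.\ samples
\begin{align*}
y_i=f(x_i)+\xi_i,\qquad x_i\sim\mathrm{Unif}(\Sp^{d-1}),\qquad \xi_i\sim\mathcal N(0,\sigma^2),
\end{align*}
where the noise is independent of the inputs. We assume $\sigma\ge1$, which includes the unit noise of \cite{DM}. For a general norm bound $\Lambda\le\sigma$, replace $\eps$ and $\sigma$ in our results by $\eps/\Lambda$ and $\sigma/\Lambda$.

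\subsection{Minimax Framework for $L_\infty$-Recovery}
Note that $\|\widehat f-f\|_\infty^2=\sup_{\mathbb Q}\E_{x\sim\mathbb Q}(\widehat f(x)-f(x))^2$, where $\mathbb Q$ ranges over all distributions on the sphere. Thus $L_\infty$-recovery is transfer from a uniform source to the worst target distribution, with no target samples.

\begin{definition}(Minimax risk and sample complexity) For $k\in\{1,2,\dots\}\cup\{\infty\}$, let
\begin{align*}
\mathcal R_n(\F_k):=\inf_{\widehat f}\sup_{f\in\F_k}\E\|\widehat f-f\|_\infty,\qquad
n^*(\F_k,\eps):=\min\{n:\mathcal R_n(\F_k)\le\eps\}.
\end{align*}
The infimum is over all estimators, which need not output a network.
\end{definition}

The data measure the average error, so we need to know how large a network can be at one point when it is small on average. The following proposition, proved in Section \ref{app-prop}, replaces \eqref{two} for scalar outputs.

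\begin{proposition}\label{prop}
Let $f$ be a network of width $k$ and norm at most $\Lambda$.
\begin{itemize}[leftmargin=*]
\item Width-dependent bound:
\begin{align}\label{cmp1}
\|f\|_\infty^3\le51\,kd\,\Lambda\,\|f\|_2^2 .
\end{align}
\item Width-independent bound: for every integer $J\ge1$,
\begin{align}\label{cmp2}
\|f\|_\infty\le\frac{\Lambda}{2J}+\Big(1+\frac Jd\Big)^{Cd}\sqrt d\,\|f\|_2 .
\end{align}
\end{itemize}
\end{proposition}
The factor $d$ in \eqref{cmp1} is only a normalization, since $d\|f\|_2^2$ is the second moment of $f$ under $\mathcal N(0,I_d)$. For all $k,d\ge3$, inequality \eqref{cmp1} is optimal up to the value of the constant (see Section \ref{app-ridge}).

\section{Main Results}
Our first theorem gives the sample complexity at finite width.

\begin{theorem}\label{thm1}
Let $k<\infty$ and $0<\eps\le1/2$, and set
\begin{align*}
B:=\frac{\sigma^2k^2d^2\log(k/\eps)}{\eps^3}.
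\end{align*}
\begin{itemize}[leftmargin=*]
\item Upper bound: $n^*(\F_k,\eps)\le CB$. This is attained by least squares over a finite subset of $\F_k$.
\item Lower bound: if $m$ is an integer with $1\le m\le\min(k,d)/3$ and $\eps\le10^{-4}m^{-9}(kd)^{-36/m}$, then
\begin{align*}
n^*(\F_k,\eps)\ge c\,m^{-6}B .
\end{align*}
This holds even if $f$ only has to be estimated at one point that is known in advance.
\end{itemize}
\end{theorem}

The growth in $k$ cannot continue indefinitely at a fixed accuracy. The next definition captures where it stops.

\begin{definition}(Effective width) Let $H:=\big(1+\frac1{\eps d}\big)^d$. The effective width of $\F_k$ at accuracy $\eps$ is $k_\eps:=\min(k,H)$.
\end{definition}

\begin{theorem}\label{thm2}
For every $k\in\{1,2,\dots\}\cup\{\infty\}$ and $0<\eps\le10^{-4}$,
\begin{align*}
c\,\sigma^2d^2\Big(\frac{k_\eps}{\eps}\Big)^{c}\le n^*(\F_k,\eps)\le\sigma^2d^2\Big(\frac{k_\eps}{\eps}\Big)^{C}.
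\end{align*}
In particular, since $H\ge1/\eps$, we have $c\,\sigma^2d^2H^c\le n^*(\F_\infty,\eps)\le\sigma^2d^2H^C$.
\end{theorem}

The two theorems describe the following regimes.
\begin{itemize}[leftmargin=*]
\item \textbf{Small width} ($kd$ polynomial in $1/\eps$). Taking $m=1$ shows that $n^*(\F_k,\eps)$ equals $B$ up to universal constants for all $k,d\ge3$ and $\eps\le10^{-4}(kd)^{-36}$. The exponent $36$ can be replaced by any $\alpha>0$. Indeed, $m=\lceil36/\alpha\rceil$ gives matching bounds for $k,d\ge3m$ and $\eps\le c_\alpha(kd)^{-\alpha}$, with constants depending only on $\alpha$. In this regime, predicting at one known input needs as many samples, up to a constant, as predicting everywhere.

\item \textbf{Moderate width} ($\log(kd)\le c\,\eps^{-1/9}$). If $\min(k,d)\ge3\lceil\log(kd)\rceil$, we may take $m=\lceil\log(kd)\rceil$. The bound $B$ is then tight up to a factor $C\log^6(kd)$. The quadratic dependence on the width is therefore already present at inverse polylogarithmic accuracy.

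\item \textbf{Large width} ($k\ge H$). Here $n^*(\F_k,\eps)/(\sigma^2d^2)$ is $e^{\Theta(1/\eps)}$ for $\eps\ge1/d$, and $(2/(\eps d))^{\Theta(d)}$ for $\eps<1/d$, up to constant factors. Networks of unlimited width can thus be recovered from $O(\sigma^2d^2)$ samples at any fixed accuracy. Their sample complexity is polynomial in $d$ exactly when $1/\eps=O(\log d)$, which locates the onset of the hardness found in \cite{DM}.
\end{itemize}

These results are statistical. The estimator is an exhaustive search, and the lower bounds concern random inputs rather than adaptively chosen queries. We do not determine the best exponents $c$ and $C$ in Theorem \ref{thm2}.

\section{Proof outline and proofs of Theorems \ref{thm1} and \ref{thm2}}
Proposition \ref{prop} reduces the upper bounds to estimation in $\|\cdot\|_2$, and the lower bounds reduce to hypothesis testing. This section derives both theorems from five lemmas, whose proofs are in the Appendix.

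\textbf{Upper bounds.} We use two standard facts, proved in Sections \ref{app-ls} and \ref{app-maurey}. The second is Maurey's sampling argument (see \cite{Barron,Bach}).

\begin{lemma}\label{ls}
Let $k<\infty$, $0<\delta<1$ and $n\ge\sigma^2kd^2\delta^{-2}\log(6/\delta)$. There is a finite set $\mathcal G\subset\F_k$ such that the least squares estimator $\widehat f$ over $\mathcal G$ satisfies $d\,\E\|\widehat f-f\|_2^2\le32\delta^2$ for every $f\in\F_\infty$ with $\inf_{g\in\F_k}\sqrt d\,\|f-g\|_2\le\delta$.
\end{lemma}

\begin{lemma}\label{maurey}
For every $f\in\F_\infty$ and $k<\infty$ there is $g\in\F_k$ with $\|f-g\|_\infty+\sqrt d\,\|f-g\|_2\le5/\sqrt k$.
\end{lemma}

If $f\in\F_k$, then $\widehat f-f$ has width $2k$ and norm at most $2$. By \eqref{cmp1} and Lemma \ref{ls},
\begin{align*}
\big(\E\|\widehat f-f\|_\infty\big)^3\le\E\|\widehat f-f\|_\infty^3\le51\cdot2k\cdot2\cdot32\,\delta^2=6528\,k\delta^2 .
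\end{align*}
Choosing $\delta^2=\eps^3/(6528k)$ proves the upper bound in Theorem \ref{thm1}. It also proves the upper bound in Theorem \ref{thm2} when $k\le H$.

For $k>H$ it suffices to treat $\F_\infty$. Let $J=\lceil2/\eps\rceil$, let $A=(1+J/d)^{Cd}$ be the factor in \eqref{cmp2}, and let $\delta=\eps/(12A)$. By Lemma \ref{maurey}, Lemma \ref{ls} with width $\lceil25/\delta^2\rceil$ applies to every $f\in\F_\infty$. Inequality \eqref{cmp2} passes to uniform limits, so
\begin{align*}
\E\|\widehat f-f\|_\infty\le\frac1J+\sqrt{32}\,A\delta\le\eps .
\end{align*}
This uses at most $C\sigma^2d^2\delta^{-5}$ samples. Since $(1+J/d)^d\le(1+\frac3{\eps d})^d\le H^3$ and $H\ge1/\eps\ge2$, that number is at most $\sigma^2d^2H^C$.

\textbf{Lower bound in Theorem \ref{thm1}.} We compare the zero function with a sum of many thin ridges, all passing through the point $e_d$. Their heights add up at $e_d$. Their directions are random, and each ridge is too faint to be detected in the training data.

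Write $x=(z,t)\in\R^{d-1}\times\R$. For a unit vector $u\in\R^{d-1}$ and $r>0$, define the ridge
\begin{align*}
h_u(x):=4^{-m}\sum_{j=-m}^m(-1)^{j+1}\binom{2m}{m+j}\varphi(u^Tz+jrt).
\end{align*}
This is a finite difference of order $2m$. A higher order uses more neurons but makes different ridges less correlated, as the next lemma shows (see Section \ref{app-ridge}).

\begin{lemma}\label{ridge}
Let $0<r\le m^{-8}$ and $\beta:=2mr^3/d$. Then $h_u$ has width $2m+1$ and norm at most $\sqrt2$, and
\begin{align*}
h_u(e_d)\ge\frac r{8\sqrt m},\qquad \|h_u\|_\infty\le r,\qquad\|h_u\|_2^2\le\beta,\qquad\|h_u\|_4^4\le\frac{4r^2\beta}d .
\end{align*}
The value $h_u(e_d)$ does not depend on $u$. If $u,u'$ are independent and uniform on $\Sp^{d-2}$, then $|\langle h_u,h_{u'}\rangle|\le\beta r^{m/4}$ with probability at least $1-r^{d/6}$.
\end{lemma}

Set $r=65\sqrt m\,\eps$ and $K=\lfloor k/(2m+1)\rfloor\ge k/(6m)$. The assumption on $\eps$ gives
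\begin{align}\label{rcond}
r\le\min\big\{\tfrac14,\ m^{-8},\ (kd)^{-36/m},\ \sqrt\eps\big\}.
\end{align}
Let $u_1,\dots,u_K$ be independent and uniform on $\Sp^{d-2}$. For $0\le i\le K$ put
\begin{align}\label{fi}
f_i:=\frac1{2K}\sum_{l=1}^ih_{u_l}\in\F_k,
\end{align}
and let $\PP_i$ be the law of the $n$ samples under $f_i$, averaged over the directions. The following lemma, proved in Section \ref{app-chi}, says that a single ridge is nearly invisible.

\begin{lemma}\label{chi}
Assume \eqref{rcond} and $1\le m\le\min(k,d)/3$. If $n\le\dfrac{\sigma^2K^2d^2\log(1/r)}{6mr^3}$, then $\TV(\PP_1,\PP_0)\le\dfrac1{2K}$.
\end{lemma}

Consider the randomized operation that draws $i-1$ fresh directions and adds the corresponding ridges, scaled by $1/(2K)$, to the labels. It maps $\PP_0$ to $\PP_{i-1}$ and $\PP_1$ to $\PP_i$. By data processing, $\TV(\PP_i,\PP_{i-1})\le\TV(\PP_1,\PP_0)$. Summing over $i$ gives $\TV(\PP_K,\PP_0)\le1/2$ for $n$ as in Lemma \ref{chi}.

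On the other hand, $\Delta:=f_K(e_d)\ge r/(16\sqrt m)$ is deterministic. For any estimator,
\begin{align*}
\E_{\PP_0}|\widehat f(e_d)|+\E_{\PP_K}|\widehat f(e_d)-\Delta|\ge\Delta\big(1-\TV(\PP_K,\PP_0)\big)\ge\Delta/2 .
\end{align*}
Hence some $f\in\F_k$ has $\E|\widehat f(e_d)-f(e_d)|\ge\Delta/4\ge r/(64\sqrt m)>\eps$. The assumption on $\eps$ and \eqref{rcond} also give $\log(k/\eps)\le(1+\frac m{36})\log(1/\eps)\le4m\log(1/r)$. Therefore
\begin{align*}
n^*(\F_k,\eps)\ge\frac{\sigma^2K^2d^2\log(1/r)}{6mr^3}\ge c\,m^{-11/2}B,
\end{align*}
which completes the proof of Theorem \ref{thm1}.

\textbf{Lower bound in Theorem \ref{thm2}.} Here we use a local packing, as in \cite{KFAS}. Suppose that $g_1,\dots,g_N\in\F_k$, $N\ge3$, satisfy $\|g_i\|_2\le\rho$ and $\|g_i-g_j\|_\infty\ge8\eps$ for $i\ne j$. The KL-divergence between the laws of the samples under $g_i$ and $g_j$ is $n\|g_i-g_j\|_2^2/(2\sigma^2)\le2n\rho^2/\sigma^2$. Fano's inequality \cite[Chapter 15]{Wai} gives
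\begin{align*}
\mathcal R_n(\F_k)\ge4\eps\Big(1-\frac{2n\rho^2/\sigma^2+\log2}{\log N}\Big).
\end{align*}
As $\log2/\log3<0.64$, the right side exceeds $\eps$ whenever $2n\rho^2/\sigma^2\le0.1\log N$. Thus
\begin{align}\label{fano}
n^*(\F_k,\eps)\ge\frac{\sigma^2\log N}{20\rho^2}.
\end{align}

Fix unit vectors $v_1,\dots,v_N$ with $|v_i^Tv_j|\le1/60$ for $i\ne j$, where $N\ge3$ and $\log N\ge cd$. To obtain them, note that two independent uniform unit vectors violate the condition with probability at most $2e^{-d/7200}$. A union bound gives a family of size $\lfloor e^{d/14400}\rfloor$, and we take the larger of this family and an orthonormal basis.

Applying \eqref{fano} to the single neurons $g_i(x)=9\eps\varphi(v_i^Tx)$, for which $\rho^2=81\eps^2/(2d)$, gives
\begin{align}\label{lbA}
n^*(\F_k,\eps)\ge c\,\sigma^2d^2/\eps^2\qquad\text{for every }k.
\end{align}
For wide networks we use the functions in the next lemma, proved in Section \ref{app-peak}.

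\begin{lemma}\label{peak}
For every integer $m\ge1$ and unit vector $v$ there is $F_v\in\F_\infty$ with
\begin{align*}
F_v(v)\ge\frac1{240m},\qquad|F_v(x)|\le\frac{|v^Tx|}{8m}\ \text{ for all }x,\qquad\|F_v\|_2^2\le\frac4d\Big(1+\frac md\Big)^{-d/20}.
\end{align*}
\end{lemma}

Let $k\ge25/\eps^2$ and $m=\lfloor1/(4800\eps)\rfloor\ge1/(9600\eps)$. For $i\ne j$ we have $F_{v_i}(v_i)-F_{v_j}(v_i)\ge1/(480m)\ge10\eps$. Let $g_i\in\F_k$ approximate $F_{v_i}$ as in Lemma \ref{maurey}, with $g_i=F_{v_i}$ if $k=\infty$. The $g_i$ are $8\eps$-separated, and
\begin{align*}
d\|g_i\|_2^2\le8(1+m/d)^{-d/20}+50/k\le8H^{-c}+50/k .
\end{align*}
In the last step we used
\begin{align}\label{concave}
1+\alpha s\ge(1+s)^\alpha\qquad(s\ge0,\ 0\le\alpha\le1).
\end{align}
Now \eqref{fano} gives $n^*(\F_k,\eps)\ge c\,\sigma^2d^2\min(k,H^c)$. For $k<25/\eps^2$ the same inequality follows from \eqref{lbA}. Taking its geometric mean with \eqref{lbA} completes the proof of Theorem \ref{thm2}.

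\section{Appendix}
We use three elementary facts repeatedly. First, the numbers $p_j:=4^{-j}\binom{2j}j$ satisfy
\begin{align}\label{pj}
\frac1{2\sqrt{j+1}}\le p_j\le\frac1{\sqrt{j+1}}\quad(j\ge0),\qquad\quad\frac{p_j}{2j-1}=p_{j-1}-p_j\quad(j\ge1).
\end{align}
Second, write $\E_\gamma$ for expectation over $x\sim\mathcal N(0,I_d)$. Networks are positively homogeneous, so any two networks $f,g$ satisfy
\begin{align}\label{homog}
\E_\gamma[fg]=d\,\langle f,g\rangle,\qquad\E_\gamma[f^4]=d(d+2)\|f\|_4^4 .
\end{align}
Third, let $G_\tau(s):=\E\varphi(s+\tau Z)$ with $Z\sim\mathcal N(0,1)$. For $\tau>0$, the function $G_\tau''$ is the density of $\mathcal N(0,\tau^2)$. Fourier inversion then gives, for $m\ge1$,
\begin{align}\label{deriv}
\sup_s|G_\tau^{(2m)}(s)|\le\frac{\tau^{1-2m}}{2\pi}\int_\R\omega^{2m-2}e^{-\omega^2/2}\,d\omega\le(2m-1)!!\,\tau^{1-2m}.
\end{align}

\subsection{Comparing Worst-case and Average Errors (Proof of Proposition \ref{prop})}\label{app-prop}
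Let $f$ be as in \eqref{net} and put $\delta=\sqrt d\,\|f\|_2$. Since $2\varphi(s)=s+|s|$, we have
\begin{align*}
2f(x)=b^Tx+g(x),\qquad b=\sum_ia_iw_i,\qquad g(x)=\sum_ia_i|w_i^Tx| .
\end{align*}
Odd and even functions are orthogonal, so $4\delta^2=\|b\|^2+\E_\gamma[g^2]$. In particular,
\begin{align}\label{oddeven}
\|f\|_\infty\le\delta+\tfrac12\|g\|_\infty,\qquad\E_\gamma[g^2]\le4\delta^2 .
\end{align}
For unit vectors $w,w'$ with $\rho=w^Tw'$, the ReLU kernel formula \cite{CS} reads
\begin{align*}
\E_\gamma\big[|w^Tx|\,|w'^Tx|\big]=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big)=\frac2\pi\sum_{j\ge0}\frac{p_j}{(2j-1)^2}\rho^{2j}.
\end{align*}
The second equality follows from \eqref{pj} and the expansions
\begin{align}\label{sqrt}
\sqrt{1-s}=-\sum_{j\ge0}\frac{p_j}{2j-1}s^j,\qquad\rho\arcsin\rho=\sum_{j\ge1}\frac{p_{j-1}}{2j-1}\rho^{2j},
\end{align}
which converge absolutely on $[-1,1]$. Define the $d^j\times d^j$ matrices
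\begin{align*}
M_j:=\sum_{i=1}^ka_i\,w_i^{\otimes j}\big(w_i^{\otimes j}\big)^T,\qquad j\ge0,
\end{align*}
where $M_0=\sum_ia_i$. Since $\|M_j\|_F^2=\sum_{i,l}a_ia_l(w_i^Tw_l)^{2j}$, we obtain
\begin{align}\label{energy}
\sum_{j\ge0}\frac{p_j}{(2j-1)^2}\|M_j\|_F^2=\frac\pi2\E_\gamma[g^2]\le2\pi\delta^2 .
\end{align}

\begin{itemize}[leftmargin=*]
\item \textbf{Width-dependent bound:}
\end{itemize}
Fix a unit vector $v$ and let $R=I-vv^T$. Then $|w_i^Tv|=\sqrt{1-w_i^TRw_i}$, so \eqref{sqrt} gives
\begin{align*}
g(v)=-\sum_{j\ge0}\frac{p_j}{2j-1}\,\mathrm{trace}\big(M_jR^{\otimes j}\big).
\end{align*}
The matrix $R^{\otimes j}$ is an orthogonal projection, and $M_j$ has rank at most $k$. Writing $\|\cdot\|_*$ for the nuclear norm, we get
\begin{align*}
\big|\mathrm{trace}(M_jR^{\otimes j})\big|\le\|M_j\|_*\le\min\big\{\sqrt k\,\|M_j\|_F,\ \Lambda\big\}.
\end{align*}
Let $J\ge1$ be an integer. We use the first bound for $j<J$ and the second for $j\ge J$. By Cauchy--Schwarz, \eqref{energy} and \eqref{pj},
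\begin{align*}
|g(v)|\le\sqrt k\,\Big(\sum_{j<J}p_j\Big)^{1/2}\sqrt{2\pi}\,\delta+\Lambda p_{J-1}\le2\sqrt{\pi k}\,J^{1/4}\delta+\frac\Lambda{\sqrt J}.
\end{align*}
With $D=\|f\|_\infty\le\Lambda$, inequality \eqref{oddeven} now yields
\begin{align*}
D\le3\sqrt k\,J^{1/4}\delta+\frac\Lambda{2\sqrt J}.
\end{align*}
If $D>0$, choose $J=\lceil\Lambda^2/D^2\rceil\le2\Lambda^2/D^2$. The last term is then at most $D/2$. Hence $D^2\le36k\sqrt J\,\delta^2\le36\sqrt2\,k\Lambda\delta^2/D$, which proves \eqref{cmp1}.

\begin{itemize}[leftmargin=*]
\item \textbf{Width-independent bound:}
\end{itemize}
On $[-1,1]$ we have the Chebyshev expansion
\begin{align}\label{cheb}
|s|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{(-1)^j}{4j^2-1}T_{2j}(s).
\end{align}
Let $q(s)=\sum_{j=0}^Jq_js^{2j}$ be its truncation at $j=J$. On $[-1,1]$ we have $|q|\le2$ and $\big|q(s)-|s|\big|\le\frac2{\pi(2J+1)}\le\frac1J$. The recurrence $T_{l+1}=2sT_l-T_{l-1}$ shows that the absolute values of the coefficients of $T_l$ sum to at most $3^l$. Hence $\sum_j|q_j|\le2\cdot9^J$.

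Let $h(x)=\sum_ia_iq(w_i^Tx)$, so that $\|g-h\|_\infty\le\Lambda/J$. In view of \eqref{oddeven} and $(1+J/d)^d\ge2$, it suffices to prove
\begin{align}\label{hgoal}
\|h\|_\infty\le(1+J/d)^{Cd}\,\delta .
\end{align}

Suppose first that $J\le d$. For a unit vector $v$ we have $h(v)=\sum_{j\le J}q_j(v^{\otimes j})^TM_jv^{\otimes j}$. By \eqref{energy} and \eqref{pj}, $\|M_j\|_F\le CJ^{5/4}\delta$ for $j\le J$. Thus $\|h\|_\infty\le2^{CJ}\delta$. This gives \eqref{hgoal}, because $2^J\le(1+J/d)^d$ by \eqref{concave}.

Suppose next that $J>d$. We use the following facts about spherical harmonics \cite[Chapter 3]{Gro}. Let $\Pi_l$ be the orthogonal projection onto the harmonics of degree $l$. This space has dimension $\nu_l\le\binom{l+d-1}{d-1}$, and $\|\Pi_lg\|_\infty\le\sqrt{\nu_l}\,\|g\|_2$. Let $P_l$ be the Legendre polynomial of degree $l$ in dimension $d$, so that $|P_l|\le P_l(1)=1$ on $[-1,1]$. For continuous $F$ and a unit vector $w$, the Funk--Hecke formula states that $\Pi_l$ maps $x\mapsto F(w^Tx)$ to
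\begin{align*}
x\mapsto\mu_l(F)\,\nu_lP_l(w^Tx),\qquad\mu_l(F):=\E[F(t)P_l(t)],
\end{align*}
where $t$ is one coordinate of a uniform unit vector. For $F(s)=|s|$, write $\mu_l=\mu_l(F)$. The closed form of these multipliers (\cite[Section 3.4]{Gro}; see also \cite[Appendix D]{Bach}) is equivalent to
\begin{align*}
\mu_0=\E|t|,\qquad\mu_{l+2}=-\frac{l-1}{l+d+1}\,\mu_l\quad\text{for even }l\ge0 .
\end{align*}
Since $\mu_0\ge\E t^2=1/d$, for every $j\le J$ we get
\begin{align*}
\frac1{|\mu_{2j}|}\le d(d+1)\prod_{i=1}^{J-1}\Big(1+\frac{d+2}{2i-1}\Big)\le d(d+1)\binom{J+d+1}{d+2}.
\end{align*}
The polynomial $q$ is even of degree $2J$, so $h=\sum_{j\le J}\frac{\mu_{2j}(q)}{\mu_{2j}}\Pi_{2j}g$ on the sphere. Using $|\mu_{2j}(q)|\le2$ and $\|g\|_2\le2\delta$,
\begin{align*}
\|h\|_\infty\le4(J+1)\,d(d+1)\binom{J+d+1}{d+2}\binom{2J+d-1}{d-1}^{1/2}\delta .
\end{align*}
As $1+J/d\ge2$ and $\binom ab\le(ea/b)^b$, each factor in front of $\delta$ is at most $(1+J/d)^{Cd}$. This proves \eqref{hgoal}, and hence \eqref{cmp2}.

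\subsection{Bounding the Average Error of Least Squares (Proof of Lemma \ref{ls})}\label{app-ls}
Every member of $\F_k$ has the form $\sum_is_i\varphi(\theta_i^Tx)$ with $s_i\in\{\pm1\}$ and $\sum_i\|\theta_i\|\le1$. The unit ball of the norm $\sum_i\|\theta_i\|$ on $\R^{kd}$ contains a $\delta$-net of size at most $(3/\delta)^{kd}$. Moreover, $\|\varphi(\theta^T\cdot)-\varphi(\theta'^T\cdot)\|_2\le\|\theta-\theta'\|/\sqrt d$. Combining the net with all sign patterns gives $\mathcal G\subset\F_k$ with $|\mathcal G|\le(6/\delta)^{kd}$. For $f$ as in the lemma, $\min_{g\in\mathcal G}\sqrt d\,\|g-f\|_2\le2\delta$.

For $g\in\mathcal G$, let $e_g=g-f$ and
\begin{align*}
S_g=\sum_{i=1}^n\big[(y_i-g(x_i))^2-\xi_i^2\big]=\sum_{i=1}^n\big[e_g(x_i)^2-2\xi_ie_g(x_i)\big].
\end{align*}
The estimator $\widehat f$ minimizes $S_g$ over $\mathcal G$. Put $\eta=1/(4\sigma^2)$. Since $|e_g|\le2$ and $\sigma\ge1$, we have $\eta e_g^2/2\le1$. Integrating out the noise and using $\exp(-s)\le1-s/2$ on $[0,1]$ gives
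\begin{align*}
\E\exp(-\eta S_g)=\Big(\E_x\exp\big(-\eta e_g(x)^2/2\big)\Big)^n\le\exp\big(-\eta n\|e_g\|_2^2/4\big).
\end{align*}
By Jensen's inequality,
\begin{align*}
\eta\,\E\Big[\frac n4\|\widehat f-f\|_2^2-S_{\widehat f}\Big]\le\log\sum_{g\in\mathcal G}\E\exp\Big(\frac{\eta n}4\|e_g\|_2^2-\eta S_g\Big)\le\log|\mathcal G| .
\end{align*}
Also $\E S_{\widehat f}\le\min_g\E S_g\le4n\delta^2/d$. Therefore
\begin{align*}
d\,\E\|\widehat f-f\|_2^2\le16\delta^2+\frac{16\sigma^2kd^2\log(6/\delta)}n\le32\delta^2 .
\end{align*}

\subsection{Reducing the Width (Proof of Lemma \ref{maurey})}\label{app-maurey}
First let $f=\sum_ia_i\varphi(w_i^T\cdot)$ have finite width, with $0<A=\sum_i|a_i|\le1$. Draw $I_1,\dots,I_k$ independently with probabilities $|a_i|/A$, and let
\begin{align*}
g=\frac Ak\sum_{l=1}^k\mathrm{sign}(a_{I_l})\,\varphi(w_{I_l}^T\cdot)\in\F_k .
\end{align*}
Then $\E g=f$. Each neuron has $\|\varphi(w_i^T\cdot)\|_2^2=1/(2d)$, so $d\,\E\|g-f\|_2^2\le1/(2k)$. Let $s_1,\dots,s_k$ be independent random signs. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT} give
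\begin{align*}
\E\|g-f\|_\infty\le\frac2k\,\E\sup_{\|x\|=1}\Big|\sum_ls_l\varphi(w_{I_l}^Tx)\Big|\le\frac4k\,\E\Big\|\sum_ls_lw_{I_l}\Big\|\le\frac4{\sqrt k}.
\end{align*}
Some realization of $g$ therefore satisfies the claim with the constant $4+2^{-1/2}$. This is strictly less than $5$, so the claim extends to the closure $\F_\infty$.

\subsection{Calculating the Size and Correlation of Ridges (Proof of Lemma \ref{ridge})}\label{app-ridge}
The absolute values of the coefficients in $h_u$ sum to $1$, and the weight vectors $(u,jr)$ have norm at most $\sqrt2$. This gives the claims on the width and the norm.

Write $D_bG(s)=G(s+b)-2G(s)+G(s-b)$. Then
\begin{align}\label{diff}
h_u(x)=(-1)^{m+1}4^{-m}\big(D_{r|t|}^m\varphi\big)(u^Tz).
\end{align}
This vanishes for $t=0$. Since $D_1\varphi(s)=\varphi(1-|s|)$, for $t\ne0$ we get
\begin{align*}
h_u(x)=r|t|\,\psi\Big(\frac{u^Tz}{r|t|}\Big),\qquad\psi(s)=4^{-m}\sum_{|j|<m}(-1)^j\binom{2m-2}{m-1+j}\varphi(1-|s+j|).
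\end{align*}
The function $\psi$ is supported on $[-m,m]$ and bounded in absolute value by $1$. By \eqref{pj}, $\psi(0)=p_{m-1}/4\ge1/(8\sqrt m)$. Thus $h_u(e_d)=r\psi(0)\ge r/(8\sqrt m)$, and
\begin{align}\label{envelope}
|h_u(x)|\le r|t|\,\mathbf 1\{|u^Tz|\le mr|t|\}.
\end{align}
In particular $\|h_u\|_\infty\le r$. Under the Gaussian measure, the event in \eqref{envelope} has probability at most $mr|t|$ given $t$. Hence
\begin{align*}
\E_\gamma[h_u^2]\le mr^3\E_\gamma|t|^3\le2mr^3,\qquad\E_\gamma[h_u^4]\le mr^5\E_\gamma|t|^5\le8mr^5 .
\end{align*}
By \eqref{homog}, these give the bounds on $\|h_u\|_2$ and $\|h_u\|_4$.

For the correlation, let $\tau=\sqrt{1-(u^Tu')^2}$ and suppose $\tau\ge\sqrt r$. Under the Gaussian measure, given $t$ and $u'^Tz$, the variable $u^Tz$ is normal with variance $\tau^2$. Taking this conditional expectation replaces $\varphi$ by $G_\tau$ in \eqref{diff}, evaluated at the conditional mean. Since $|D_b^mG|\le b^{2m}\sup|G^{(2m)}|$ for smooth $G$, inequality \eqref{deriv} gives
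\begin{align*}
\big|\E_\gamma[h_u\mid t,u'^Tz]\big|\le4^{-m}(r|t|)^{2m}(2m-1)!!\,\tau^{1-2m}.
\end{align*}
The ridge $h_{u'}$ is a function of $(t,u'^Tz)$, and $\E_\gamma[\,|h_{u'}|\mid t\,]\le mr^2t^2$ by \eqref{envelope}. Using $\E_\gamma t^{2m+2}=(2m+1)!!$, we obtain
\begin{align*}
d\,|\langle h_u,h_{u'}\rangle|\le mr^3\cdot4^{-m}(2m+1)\big((2m-1)!!\big)^2\Big(\frac r\tau\Big)^{2m-1}\le mr^3\cdot m^{2m}r^{m/2}\le mr^3\cdot r^{m/4}.
\end{align*}
The second step uses $2m+1\le4^m$, $(2m-1)!!\le m^m$ and $r/\tau\le\sqrt r\le1$. The third uses $m\le r^{-1/8}$.

It remains to bound the probability that $\tau<\sqrt r$. For independent uniform $u,u'\in\Sp^{d-2}$, the density of $\tau$ on $[0,1]$ is proportional to $s^{d-3}(1-s^2)^{-1/2}$. The substitution $s=\sqrt r\,s'$ shows that the probability is at most $r^{(d-2)/2}\le r^{d/6}$. This proves the lemma.

\textbf{Optimality of \eqref{cmp1}.} Take $k\ge3$, $m=1$, $r=(kd)^{-36}$ and $K=\lfloor k/3\rfloor$. The random network $f_K\in\F_k$ in \eqref{fi} satisfies $\|f_K\|_\infty\ge r/16$ and
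\begin{align*}
\E\|f_K\|_2^2\le\frac{K\beta+K^2\beta(r^{1/4}+r^{d/6})}{4K^2}\le\frac{r^3}{Kd}.
\end{align*}
Some realization therefore has $\|f_K\|_\infty^3\ge c\,kd\,\|f_K\|_2^2$.

\subsection{Testing for a Single Ridge (Proof of Lemma \ref{chi})}\label{app-chi}
Let $L=\log(1/r)$ and $\lambda=n\beta/(4K^2\sigma^2)$. The assumption on $n$ says exactly that $\lambda\le dL/12$.

The likelihood ratio of one sample under $f$ against the zero function is $\exp\big((2yf(x)-f(x)^2)/(2\sigma^2)\big)$. Under the zero function, the product of the ratios for $f$ and $f'$ has mean $\E_x\exp(f(x)f'(x)/\sigma^2)$. Hence, with $u,u'$ independent and uniform,
\begin{align*}
1+\chi^2(\PP_1\,\|\,\PP_0)=\E_{u,u'}\Big[\Big(\E_x\exp\frac{h_u(x)h_{u'}(x)}{4K^2\sigma^2}\Big)^n\Big].
\end{align*}
The exponent lies in $[-1,1]$, where $e^s\le1+s+s^2$. By Cauchy--Schwarz and Lemma \ref{ridge}, $n$ times the mean of the quadratic term is at most
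\begin{align*}
\frac n{16K^4\sigma^4}\cdot\frac{4r^2\beta}d=\frac{\lambda r^2}{K^2d\sigma^2}\le\frac{Lr^2}{12K^2}\le\frac1{4K^2}.
\end{align*}
We always have $\langle h_u,h_{u'}\rangle\le\beta$. Splitting according to the event in Lemma \ref{ridge} gives
\begin{align*}
1+\chi^2(\PP_1\,\|\,\PP_0)\le e^{1/(4K^2)}\,\E_{u,u'}\exp\Big(\frac{\lambda\langle h_u,h_{u'}\rangle}\beta\Big)\le e^{1/(4K^2)}\Big(\exp(\lambda r^{m/4})+r^{d/6}e^\lambda\Big).
\end{align*}
Since $Lr^{m/6}\le Lr^{1/6}\le6$, we have $\lambda r^{m/4}\le\frac d2r^{m/12}$. Since $m\le d$, we have $r^{d/6}e^\lambda\le r^{d/12}\le r^{m/12}$. By \eqref{rcond}, the sum of these two bounds is at most $d\,r^{m/12}\le d(kd)^{-3}\le1/(4K^2)$. Using $e^a+b\le e^{a+b}$ for $a,b\ge0$, we conclude that
\begin{align*}
\chi^2(\PP_1\,\|\,\PP_0)\le e^{1/(2K^2)}-1\le\frac1{K^2}.
\end{align*}
The lemma follows from $\TV\le\frac12\sqrt{\chi^2}$.

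\subsection{Constructing the Packing at Infinite Width (Proof of Lemma \ref{peak})}\label{app-peak}
Let $\theta$ be uniform on $[0,2\pi]$ and define
\begin{align*}
\kappa(\theta):=\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)\cos\big((4m+2l)\theta\big).
\end{align*}
This is $\cos(4m\theta)$ times the Fej\'er kernel evaluated at $2\theta$. The Fej\'er kernel is nonnegative with mean one, so $\E|\kappa(\theta)|\le1$. The coefficients of $\kappa$ sum to $m$, and its frequencies lie strictly between $2m$ and $6m$.

Let $\zeta\sim\mathcal N\big(0,\frac1{d-1}(I-vv^T)\big)$ be independent of $\theta$, and define
\begin{align*}
F_v(x):=-\tfrac12\,\E\Big[\kappa(\theta)\,\varphi\big((\zeta+v\sin\theta)^Tx\big)\Big].
\end{align*}
Since $\frac12\E\big[|\kappa(\theta)|\,\|\zeta+v\sin\theta\|\big]\le\frac{\sqrt2}2$, we have $F_v\in\F_\infty$. Below we write $t=v^Tx$.

\begin{itemize}[leftmargin=*]
\item \textbf{Value at $v$:}
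\end{itemize}
By \eqref{cheb}, $\varphi(\sin\theta)=\frac1\pi+\frac12\sin\theta-\frac2\pi\sum_{j\ge1}\frac{\cos2j\theta}{4j^2-1}$. As $\zeta^Tv=0$,
\begin{align*}
F_v(v)=\frac1{2\pi}\sum_{|l|<m}\frac{1-|l|/m}{4(2m+l)^2-1}\ge\frac1{72\pi m}\ge\frac1{240m}.
\end{align*}

\begin{itemize}[leftmargin=*]
\item \textbf{Pointwise bound:}
\end{itemize}
Fix $\zeta$ and let $\Phi(\theta)=\varphi(\zeta^Tx+t\sin\theta)$. Its derivative is $t\cos\theta$ times the indicator of an arc, and so has total variation at most $6|t|$ on the circle. Two integrations by parts give $|\E_\theta[\Phi(\theta)\cos j\theta]|\le6|t|/(2\pi j^2)\le|t|/j^2$. Summing over the frequencies of $\kappa$ and averaging over $\zeta$,
\begin{align*}
|F_v(x)|\le\frac12\cdot m\cdot\frac{|t|}{(2m)^2}=\frac{|t|}{8m}.
\end{align*}

\begin{itemize}[leftmargin=*]
\item \textbf{Average bound:}
\end{itemize}
For a unit vector $x\ne\pm v$, the variable $\zeta^Tx$ is normal with variance $\tau^2=(1-t^2)/(d-1)$. Thus $F_v(x)=-\frac12\E[\kappa(\theta)G_\tau(t\sin\theta)]$. Expand $G_\tau$ around $0$ up to degree $2m-1$. The resulting trigonometric polynomial is orthogonal to $\kappa$, and \eqref{deriv} bounds the remainder. With $T=t/\tau$, this gives
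\begin{align*}
|F_v(x)|\le\frac{(2m-1)!!}{(2m)!}\,\tau T^{2m}=\frac{\tau T^{2m}}{2^mm!}\le\tau\Big(\frac{eT^2}{2m}\Big)^m .
\end{align*}
In particular, $F_v(x)^2\le4^{-m}/(d-1)$ whenever $T^2\le m/e$.

For uniform $x$, the ratio $T$ has the law of $Z/\sqrt{Y/(d-1)}$, where $Z\sim\mathcal N(0,1)$ and $Y\sim\chi^2_{d-1}$ are independent. Using $\PP(|Z|>s)\le e^{-s^2/2}$,
\begin{align*}
\PP(T^2>m/e)\le\E\exp\Big(-\frac{mY}{2e(d-1)}\Big)=\Big(1+\frac m{e(d-1)}\Big)^{-(d-1)/2}.
\end{align*}
On this event we use $|F_v(x)|\le|t|$, together with Cauchy--Schwarz and $\E t^4\le3/d^2$. Altogether,
\begin{align*}
\|F_v\|_2^2\le\frac{4^{-m}}{d-1}+\frac{\sqrt3}d\Big(1+\frac m{e(d-1)}\Big)^{-(d-1)/4}\le\frac4d\Big(1+\frac md\Big)^{-d/20}.
\end{align*}
The last step uses $4^{-m}\le(1+m/d)^{-d}$, inequality \eqref{concave} with $\alpha=1/e$, and $d-1\ge2d/3$. This completes the proof.

\end{document}
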